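# A Short Proof of PAFO-Learnability for Fair Streaming PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair streaming principal component analysis (PCA) seeks, in one pass and with little memory, a projection that retains variance and discards the directions separating two sensitive groups. The main theorem of Lee, Cho, Yun and Yun (2023) bounds the sample complexity of the fair noisy power method (FNPM) for this task. We give a short proof whose only external inputs are standard tail bounds for independent sums. Convergence of the power method follows from one scalar inequality, used twice. The resulting sample bound is never worse than the original, and its dependence on the failure probability $\delta$ is polylogarithmic instead of $\delta^{-2}$. We also show that the original statement is false in one degenerate case, because FNPM tests whether a noisy vector is exactly zero. With a threshold in that test, the bound holds in this case too. In every other case, our proof applies to the unmodified algorithm.

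## 1 Introduction

A low-dimensional representation computed by PCA can reveal a sensitive attribute of the data. Fair PCA counters this by asking that the projected groups look alike (Olfat and Aswani, 2019; Kleindessner et al., 2023). Lee et al. (2023) gave the problem a statistical formulation, *probably approximately fair and optimal* (PAFO) learnability, and proposed the streaming algorithm FNPM. It runs one power iteration to find an unfair subspace and a second to perform PCA orthogonally to that subspace. Their Theorem 1 states that FNPM is a PAFO learner with an explicit sample complexity.

Two things make their proof long. First, it imports the convergence theorem of Hardt and Price (2014), which in turn uses a singular value estimate of Rudelson and Vershynin (2009). That theorem has two noise conditions, and both must be checked in each stage. Second, the random group sizes are handled by two separate peeling computations.

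We avoid both. The matrices that FNPM multiplies are independent of its Gaussian starting point, so we fix the matrices first and reveal the starting point last. Our contributions are the following.

- We prove from first principles that the power method converges under a single noise condition (Section 3). The proof does not track the angle of the iterates.
- We deduce the PAFO guarantee using one estimate per stage (Section 5). The terms $dm/\delta^2$ and $dk/\delta^2$ of the original bound disappear.
- We show that the original statement fails when the mean difference lies in the leading eigenspace of the second moment difference. Changing one test in FNPM repairs it at no cost in samples (Sections 4 and 5).

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathrm{St}(d,r)$ for the $d\times r$ matrices with orthonormal columns. The orthogonal projector onto the column space $\mathrm{col}(X)$ is $\Pi_X$, and $\Pi_X^\perp=I-\Pi_X$. If $X$ has full column rank, $\mathtt{QR}(X)$ is an orthonormal basis of $\mathrm{col}(X)$. A *Gaussian matrix* has independent $\mathcal N(0,1)$ entries. The notation $\tilde O$ hides logarithmic factors.

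**Setup.** The stream consists of independent copies of $(a,x)$, where $a\sim\mathrm{Bernoulli}(p)$ and $x\mid a\sim\mathcal D_a$ on $\mathbb R^d$. Let $\mu_a=\mathbb E[x\mid a]$ and $H_a=\mathbb E[xx^\top\mid a]$. The mixture is centered, so its covariance is $\Sigma=(1-p)H_0+pH_1$. Put
$$f=\mu_1-\mu_0,\qquad S=H_1-H_0 .$$

**Fair PCA.** Fix $1\le m,k<d$. Let $P_m\in\mathrm{St}(d,m)$ consist of eigenvectors of $S$ for its $m$ eigenvalues of largest magnitude, and let $g=\Pi_{P_m}^\perp f$. The unfair subspace is spanned by
$$U=P_m\ \text{ if } g=0,\qquad U=\big[\,P_m\ \big|\ g/\|g\|\,\big]\ \text{ if } g\ne0 .$$
The optimal fair loading matrix $Q_k\in\mathrm{St}(d,k)$ consists of the top $k$ eigenvectors of $\Pi_U^\perp\Sigma\Pi_U^\perp$.

**Definition 1** (Lee et al., 2023). A class $\mathcal F_d$ of triples $(\mathcal D_0,\mathcal D_1,p)$ is *PAFO-learnable for streaming PCA* with sample complexity $N(\varepsilon_{\rm o},\varepsilon_{\rm f},\delta)$ if some one-pass learner with $O(dk)$ memory has the following property. For all $\varepsilon_{\rm o},\varepsilon_{\rm f},\delta\in(0,1)$ and every member of $\mathcal F_d$, given at least $N(\varepsilon_{\rm o},\varepsilon_{\rm f},\delta)$ samples, it returns with probability at least $1-\delta$ a matrix $\widehat Q\in\mathrm{St}(d,k)$ such that
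$$\operatorname{tr}(\widehat Q^\top\Sigma\widehat Q)\ge\operatorname{tr}(Q_k^\top\Sigma Q_k)-\varepsilon_{\rm o},\qquad \|\Pi_U\widehat Q\|\le\varepsilon_{\rm f}.\tag{1}$$

As in their paper, the learner is tuned using $\varepsilon_{\rm o},\varepsilon_{\rm f},\delta$ and the constants of the class, and the memory bound presumes $m=O(k)$. Probabilities include the learner's random initialization.

## 3 An Alternative Approach to the Noisy Power Method

### 3.1 Convergence under One Noise Condition

Both stages of FNPM are instances of the following lemma.

**Lemma 1.** *Let $A\in\mathbb R^{d\times d}$ be symmetric, with singular values $\xi_1\ge\dots\ge\xi_d$. Suppose that $1\le r<d$, $\xi_r-\xi_{r+1}\ge\Delta>0$ and $\xi_r\le K$. Let $L\in\mathrm{St}(d,r)$ consist of eigenvectors for the $r$ eigenvalues of largest magnitude. Let $\epsilon,\delta\in(0,1]$, and let $A_1,\dots,A_T$ be fixed matrices with*
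$$\max_t\|A_t-A\|\le\frac{\epsilon\Delta}{12},\qquad T\ge\frac{8K}{\Delta}\log\frac{d}{\epsilon\delta}.$$
*For a $d\times r$ Gaussian matrix $G$, set $X_0=\mathtt{QR}(G)$ and $X_t=\mathtt{QR}(A_tX_{t-1})$. With probability at least $1-2\delta$, all iterates are defined and $\|\Pi_{X_T}-\Pi_L\|\le\epsilon$.*

The proof, in Appendix A.2, uses the function $\phi(x)=2\|\Pi_L^\perp x\|-\epsilon\|L^\top x\|$. The triangle inequality gives
$$\phi(A_tx)\le\lambda\,\phi(x)$$
for every $x$ and for two different rates $\lambda$ inside the spectral gap. The larger rate shows that $A_T\cdots A_1$ expands $\mathrm{col}(L)$ quickly. The smaller rate shows that the unwanted component of any vector grows slowly, apart from an $\epsilon$-fraction of its wanted component. The ratio of the two growth factors is exponential in $T$, so crude bounds on $G$ suffice.

### 3.2 Comparison to Existing Analyses

Hardt and Price (2014) allow adaptive additive noise and show that the principal angle improves at each step. They therefore also need the noise along $L$ to be smaller than the gap times the initial overlap, which is of order $\delta/\sqrt{dr}$. This second condition produces the $\delta^{-2}$ terms of Lee et al. (2023).

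The closest precedent for Lemma 1 is the work of Bienstock et al. (2022), who already avoid the second condition for drifting spiked covariances. They construct one sequence of subspaces forward in time and another backward, bound the growth along each, and apply the initialization analysis of Hardt and Price. For a fixed target matrix, the inequality for $\phi$ replaces both constructions. It allows indefinite matrices and arbitrarily small relative gaps, both of which arise in FNPM.

We borrow three further ideas. Jain et al. (2016) view a streaming iteration as one matrix product applied to a random start. Indefinite Lyapunov functions are a classical tool in hyperbolic dynamics (Lewowicz, 1980; Wojtkowski, 2001). Testing each column of a random matrix against a normal to the other columns is a standard way to prove invertibility (e.g., Sankar et al., 2006).

## 4 Algorithmic Viewpoint: FNPM with a Threshold

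We state FNPM with a threshold $\theta\ge0$. **The choice $\theta=0$ is exactly the algorithm of Lee et al. (2023).**

**Stage 1 (unfair subspace).** Read $T$ blocks of $b$ samples. Let $\widehat S_t$ be the average of $xx^\top$ over group 1 in block $t$, minus the corresponding average over group 0. Let $\widehat f$ be the analogous difference of averages of $x$ over all $Tb$ samples. Empty averages are zero. Starting from an orthonormalized $d\times m$ Gaussian matrix $W_0$, compute
$$W_t=\mathtt{QR}(\widehat S_tW_{t-1}),\qquad \widehat g=\Pi_{W_T}^\perp\widehat f,\qquad 
\widehat U=\begin{cases}W_T&\text{if }\|\widehat g\|\le\theta,\\ \big[\,W_T\ \big|\ \widehat g/\|\widehat g\|\,\big]&\text{otherwise.}\end{cases}$$

**Stage 2 (projected PCA).** Read $\mathcal T$ fresh blocks of $\mathcal B$ samples, and let $\widehat\Sigma_\tau$ be the average of $xx^\top$ over block $\tau$. Starting from a fresh orthonormalized $d\times k$ Gaussian matrix $X_0$, compute
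$$X_\tau=\mathtt{QR}\big(\Pi_{\widehat U}^\perp\widehat\Sigma_\tau\Pi_{\widehat U}^\perp X_{\tau-1}\big),$$
and return $\widehat Q=X_{\mathcal T}$.

The products are accumulated from terms such as $x(x^\top W_{t-1})$, and the projectors are applied through their bases. The memory used is therefore $O(d\max\{m,k\})$.

## 5 Statistical Viewpoint: The PAFO Guarantee

We use the assumptions of Lee et al. (2023), with constants that are uniform over $\mathcal F_d$. The proofs for this section appear in Appendices A and B.

**Assumption 1.** There are positive constants $\sigma,V,\mathcal M,\mathcal V$, $g_{\min}<f_{\max}$ and $p_{\min}\le1/2$ such that, for $a\in\{0,1\}$ and $x\sim\mathcal D_a$,
$$\|xx^\top-H_a\|\le\mathcal M\ \text{ a.s.},\qquad\|H_a\|\le V,\qquad\|\mathbb E(xx^\top-H_a)^2\|\le\mathcal V,$$
and $\mathbb P(\|x-\mu_a\|\ge t)\le2e^{-t^2/(2\sigma^2)}$ for all $t\ge0$. Moreover,
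$$\|f\|\le f_{\max},\qquad\|g\|\in\{0\}\cup[g_{\min},f_{\max}],\qquad p_{\min}\le p\le1-p_{\min}.$$

**Assumption 2.** Let $\nu_i$ and $\kappa_i$ be the singular values of $S$ and $\Pi_U^\perp\Sigma\Pi_U^\perp$, in decreasing order. There are positive constants with
$$\nu_m-\nu_{m+1}\ge\Delta_\nu,\quad\nu_m\le K_\nu,\qquad\kappa_k-\kappa_{k+1}\ge\Delta_\kappa,\quad\kappa_k\le K_\kappa .$$

The variance in Assumption 1 never exceeds $\mathcal M^2$, so we normalize $\mathcal V\le\mathcal M^2$. Lee et al. do the same implicitly when they simplify the factor $\max(1,8\mathcal M^2/(9\mathcal V))$ from their Lemma 4. Without this normalization, read $\mathcal M^2/\mathcal V$ as $1+\mathcal M^2/\mathcal V$ in both papers.

**Parameters.** The original bound contains the indicator $\mathbf 1[g\ne0]$. In its place we use a parameter $\chi\in\{0,1\}$ and require only that $\chi\ge\mathbf 1[g\ne0]$. Thus $\chi=1$ is always allowed. Put $\delta_0=\delta/8$ and
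$$\alpha=1+\chi\frac{f_{\max}^2}{g_{\min}^2},\qquad\epsilon_2=\min\Big\{1,\frac{\varepsilon_{\rm o}}{2kV}\Big\},\qquad\eta=\min\Big\{\varepsilon_{\rm f},\frac{\epsilon_2\Delta_\kappa}{48V}\Big\},\qquad\epsilon_1=\frac{\eta}{4\sqrt\alpha}.$$
Here $\epsilon_1$, $\eta$ and $\epsilon_2$ are the target accuracies for $P_m$, $U$ and $Q_k$. The iteration counts are
$$T=\Big\lceil\frac{8K_\nu}{\Delta_\nu}\log\frac d{\epsilon_1\delta_0}\Big\rceil,\qquad\mathcal T=\Big\lceil\frac{8K_\kappa}{\Delta_\kappa}\log\frac d{\epsilon_2\delta_0}\Big\rceil .$$
With $\ell_1=\log(4dT/\delta_0)$ and $\ell_2=\log(2d\mathcal T/\delta_0)$, take block sizes
$$b\ge\frac{C\ell_1}{p_{\min}}\Big(\frac{\mathcal V}{\epsilon_1^2\Delta_\nu^2}+\frac{\mathcal M^2}{\mathcal V}+\frac{\chi\sigma^2}{Tg_{\min}^2\eta^2}\Big),\qquad
\mathcal B\ge C\ell_2\Big(\frac{\mathcal V+V^2}{\epsilon_2^2\Delta_\kappa^2}+\frac{\mathcal M^2}{\mathcal V+V^2}\Big).\tag{2}$$
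It suffices to take $C=\max\{3456,144c^2\}$, where $c$ is the absolute constant of Fact 3 in Appendix A.1. Finally, define the confidence radius
$$\rho=\epsilon_1f_{\max}+3c\sigma\sqrt{\frac{\ell_1}{p_{\min}Tb}}.$$

Under these assumptions and parameter choices, one lemma covers each stage.

**Lemma 2.** *Suppose that $\theta=\rho$, or that $\theta=0$ and $g\ne0$. With probability at least $1-5\delta_0$, Stage 1 returns $\widehat U$ with $\|\Pi_{\widehat U}-\Pi_U\|\le\eta$.*

**Lemma 3.** *Fix $\widehat U$ with $\|\Pi_{\widehat U}-\Pi_U\|\le\eta$. With probability at least $1-3\delta_0$, Stage 2 returns $\widehat Q$ with $\|\Pi_{\widehat Q}-\Pi_{Q_k}\|\le\epsilon_2$ and $\Pi_{\widehat U}\widehat Q=0$.*

Together they give the main result.

**Theorem 1.** *Let $\mathcal F_d$ satisfy Assumptions 1 and 2. For every member of $\mathcal F_d$ with $\mathbf 1[g\ne0]\le\chi$, FNPM with $\theta=\rho$ satisfies (1) with probability at least $1-\delta$. If $g\ne0$, so does FNPM with $\theta=0$. With the smallest block sizes allowed by (2), the algorithm uses $N_1+N_2$ samples, where*
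$$N_1=\tilde O\left(\frac{K_\nu}{p_{\min}}\Big\{\frac{\mathcal V}{\Delta_\nu^3}\,\frac{\alpha}{\eta^2}+\frac{\mathcal M^2}{\mathcal V\Delta_\nu}\Big\}+\frac{\chi\sigma^2}{p_{\min}g_{\min}^2\eta^2}\right),$$
$$N_2=\tilde O\left(\frac{K_\kappa(\mathcal V+V^2)}{\Delta_\kappa^3}\Big(1+\frac{k^2V^2}{\varepsilon_{\rm o}^2}\Big)+\frac{K_\kappa\mathcal M^2}{\Delta_\kappa(\mathcal V+V^2)}\right).$$
*In particular, $\mathcal F_d$ is PAFO-learnable for streaming PCA.*

**Remark 1.** The learner need not know whether $g=0$. Given a sample budget, it takes $\chi=1$ if the budget suffices for that choice, and $\chi=0$ otherwise. It then succeeds on each instance once the budget reaches $N_1+N_2$ evaluated at $\chi=\mathbf 1[g\ne0]$.

To recover the bound of Lee et al. (2023, Theorem 1), take $\chi=\mathbf 1[g\ne0]$ and make three changes:

1. In $N_1$, add $dm/\delta^2$ to $\alpha/\eta^2$.
2. In $N_2$, replace the summand $1$ by $dk/\delta^2$.
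3. In $\eta=\Theta\big(\min\{\varepsilon_{\rm f},\ \Delta_\kappa\varepsilon_{\rm o}/(kV^2),\ \Delta_\kappa/V\}\big)$, multiply the last entry by $\delta/\sqrt{dk}$.

Each change can only increase the bound, so Theorem 1 implies their sample complexity for all parameter values.

The only case of their statement that Theorem 1 leaves out is $g=0$ with $\theta=0$. In that case the statement is false.

**Proposition 1.** *There is an instance with $d=3$, $m=k=1$ and $g=0$, satisfying Assumptions 1 and 2, on which FNPM with $\theta=0$ has*
$$\liminf\ \mathbb P\Big(\operatorname{tr}(\widehat Q^\top\Sigma\widehat Q)<\operatorname{tr}(Q_k^\top\Sigma Q_k)-\tfrac12\Big)\ge\tfrac13$$
*along every sequence of parameters $(T,b,\mathcal T,\mathcal B)$ with $Tb\to\infty$.*

When $g=0$, the estimate $\widehat g$ is typically nonzero noise, and the original algorithm discards its direction by mistake. Case 2 of the original proof controls $\|\Pi_U\Pi_{\widehat U}^\perp\|$, which is enough for fairness. Its optimality argument, however, needs $\|\Pi_{\widehat U}-\Pi_U\|$ to be small, and this norm equals $1$ when the ranks differ.

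## 6 Other Related Works

**Fair PCA.** Olfat and Aswani (2019) and Kleindessner et al. (2023) match the moments of the projected groups in the offline setting. Samadi et al. (2018) study a different notion of fairness, which balances reconstruction losses.

**Perturbed power iterations.** Stewart (2003) studies the asymptotic behavior of products of perturbed copies of a matrix. Balcan et al. (2016) improve the gap dependence of the noisy power method by using extra columns. Aguié et al. (2026) analyze its accelerated version and show that both noise conditions are needed there against adversarial additive noise. Lemma 1 concerns a narrower noise model, in which the matrices $A_t$ do not depend on $G$.

**Streaming PCA.** The block power method was analyzed by Mitliagkas et al. (2013). Oja's method has sharper guarantees for covariance matrices (Jain et al., 2016; Huang et al., 2021). As Lee et al. (2023) observe, it orders eigenvalues by value, whereas Stage 1 must order them by magnitude.

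## 7 Conclusion

The PAFO guarantee for FNPM follows from one inequality for the perturbed matrices and standard concentration of sample averages. The argument removes the polynomial dependence on $1/\delta$ from the sample complexity. It covers the original algorithm whenever $g\ne0$. When $g=0$, the exact zero test can fail, and a threshold restores the guarantee.

## References

- P. Aguié, M. Even and L. Massoulié. Improved analysis of the accelerated noisy power method with applications to decentralized PCA. arXiv:2602.03682, 2026.
- M.-F. Balcan, S. S. Du, Y. Wang and A. W. Yu. An improved gap-dependency analysis of the noisy power method. *COLT*, 2016.
- D. Bienstock, M. Jeong, A. Shukla and S.-Y. Yun. Robust streaming PCA. *NeurIPS*, 2022. arXiv:1902.03223.
- G. H. Golub and C. F. Van Loan. *Matrix Computations*, 4th edition. Johns Hopkins University Press, 2013.
- M. Hardt and E. Price. The noisy power method: A meta algorithm with applications. *NIPS*, 2014.
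- D. Huang, J. Niles-Weed and R. Ward. Streaming $k$-PCA: Efficient guarantees for Oja's algorithm, beyond rank-one updates. *COLT*, 2021.
- P. Jain, C. Jin, S. M. Kakade, P. Netrapalli and A. Sidford. Streaming PCA: Matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm. *COLT*, 2016.
- C. Jin, P. Netrapalli, R. Ge, S. M. Kakade and M. I. Jordan. A short note on concentration inequalities for random vectors with subGaussian norm. arXiv:1902.03736, 2019.
- M. Kleindessner, M. Donini, C. Russell and M. B. Zafar. Efficient fair PCA for fair representation learning. *AISTATS*, 2023.
- J. Lee, H. Cho, S.-Y. Yun and C. Yun. Fair streaming principal component analysis: Statistical and algorithmic viewpoint. *NeurIPS*, 2023. arXiv:2310.18593.
- J. Lewowicz. Lyapunov functions and topological stability. *Journal of Differential Equations*, 38, 1980.
- I. Mitliagkas, C. Caramanis and P. Jain. Memory limited, streaming PCA. *NIPS*, 2013.
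- M. Olfat and A. Aswani. Convex formulations for fair principal component analysis. *AAAI*, 2019.
- M. Rudelson and R. Vershynin. Smallest singular value of a random rectangular matrix. *Communications on Pure and Applied Mathematics*, 62, 2009.
- S. Samadi, U. Tantipongpipat, J. Morgenstern, M. Singh and S. Vempala. The price of fair PCA: One extra dimension. *NeurIPS*, 2018.
- A. Sankar, D. A. Spielman and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM Journal on Matrix Analysis and Applications*, 28, 2006.
- G. W. Stewart. On the powers of a matrix with perturbations. *Numerische Mathematik*, 96, 2003.
- J. A. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8, 2015.
- M. P. Wojtkowski. Monotonicity, $\mathcal J$-algebra of Potapov and Lyapunov exponents. In *Smooth Ergodic Theory and Its Applications*, AMS, 2001.

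## Appendix A. Proofs of Lemmas 1–3 and Theorem 1

### A.1 Concentration Inequalities and a Projector Bound

We quote three tail bounds.

**Fact 1** (Chernoff). A binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.

**Fact 2** (matrix Bernstein; Tropp, 2015, Theorem 6.1.1). Let $\overline Y$ be the average of $n$ independent copies of a symmetric $d\times d$ matrix $Y$ with $\mathbb EY=0$, $\|Y\|\le R$ and $\|\mathbb EY^2\|\le s$. Then, for $\gamma>0$,
$$\mathbb P(\|\overline Y\|\ge\gamma)\le2d\exp\Big(-\frac{n\gamma^2}{2s+2R\gamma/3}\Big).$$
Since $2R/\gamma\le s/\gamma^2+R^2/s$, this probability is at most $\beta\in(0,1)$ whenever
$$n\ge3\Big(\frac s{\gamma^2}+\frac{R^2}s\Big)\log\frac{2d}\beta .\tag{3}$$

**Fact 3** (vector Hoeffding; Jin et al., 2019, Corollary 7). There is an absolute constant $c$ with the following property. Let $\overline y$ be the average of $n$ independent centered vectors in $\mathbb R^d$, each satisfying $\mathbb P(\|y\|\ge t)\le2e^{-t^2/(2\sigma^2)}$ for all $t\ge0$. Then $\|\overline y\|\le c\sigma\sqrt{\log(2d/\beta)/n}$ with probability at least $1-\beta$.

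We also use a textbook inequality (Golub and Van Loan, 2013, Section 2.5): for $X,Y\in\mathrm{St}(d,r)$,
$$\|\Pi_X-\Pi_Y\|\le\|\Pi_X^\perp Y\|.\tag{4}$$
To verify it, let $\omega$ be the right side. Then $\omega^2=1-\sigma_{\min}(X^\top Y)^2$ is symmetric in $X$ and $Y$. The two terms of $(\Pi_X-\Pi_Y)z=\Pi_X\Pi_Y^\perp z-\Pi_X^\perp\Pi_Yz$ are orthogonal, with norms at most $\omega\|\Pi_Y^\perp z\|$ and $\omega\|\Pi_Yz\|$. Pythagoras' theorem gives (4).

### A.2 Proof of Lemma 1 – One Inequality, Two Rates

Put $u(x)=\|L^\top x\|$, $v(x)=\|\Pi_L^\perp x\|$ and $\phi=2v-\epsilon u$. Let
$$\lambda_-=\xi_{r+1}+\Delta/4,\qquad\lambda_+=\xi_r-\Delta/4,\qquad B=A_T\cdots A_1 .$$
Then $0<\lambda_-/\lambda_+\le1-\Delta/(2K)$, so $(\lambda_-/\lambda_+)^T\le(\epsilon\delta/d)^4$.

**The inequality.** The function $\phi$ is $3$-Lipschitz, and $\|x\|\le u(x)+v(x)$. Hence
$$\phi(A_tx)\le2\xi_{r+1}v(x)-\epsilon\xi_ru(x)+\frac{\epsilon\Delta}4\big(u(x)+v(x)\big)\le2\lambda_-v(x)-\epsilon\lambda_+u(x).$$
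The right side is at most $\lambda_+\phi(x)$ and also at most $\lambda_-\phi(x)$. Iterating each bound gives
$$\phi(Bx)\le\lambda_+^T\phi(x)\quad\text{and}\quad\phi(Bx)\le\lambda_-^T\phi(x)\qquad\text{for all }x\in\mathbb R^d.\tag{5}$$

**The larger rate.** For $x\in\mathrm{col}(L)$, (5) gives $-\epsilon u(Bx)\le\phi(Bx)\le-\epsilon\lambda_+^T\|x\|$. So every singular value of the square matrix $L^\top BL$ is at least $\lambda_+^T$. Transposing, we get $\|B^\top Lw\|\ge\|L^\top B^\top Lw\|\ge\lambda_+^T$ for every unit vector $w\in\mathbb R^r$.

Let $G_1,\dots,G_r$ be the columns of $G$. For each $j$, choose a unit vector $w_j\in\mathbb R^r$ orthogonal to the $r-1$ vectors $L^\top BG_i$ with $i\ne j$, as a function of those vectors only. Given the other columns, $w_j^\top L^\top BG_j$ is a centered Gaussian with standard deviation at least $\lambda_+^T$. Now use $\mathbb P(|\mathcal N(0,1)|<t)\le t$ with a union bound over $j$, and Markov's inequality with $\mathbb E\|G_j\|\le\sqrt d$. With probability at least $1-2\delta$,
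$$\min_j|w_j^\top L^\top BG_j|\ge\frac{\delta\lambda_+^T}r,\qquad\sum_j\|G_j\|\le\frac{r\sqrt d}\delta .$$
On this event, take any $z\in\mathbb R^r$ with $\|z\|_\infty=1$, and let $y=BGz$. Pairing $L^\top y$ with $w_j$, for an index $j$ with $|z_j|=1$, gives
$$u(y)\ge\delta\lambda_+^T/r .$$
In particular $BG$ has rank $r$. Hence all iterates are defined and $\mathrm{col}(X_T)=\mathrm{col}(BG)$.

**The smaller rate.** For the same $y$, (5) gives
$$2v(y)-\epsilon u(y)\le2\lambda_-^T\|Gz\|\le\frac{2r^2\sqrt d}{\delta^2}\Big(\frac{\lambda_-}{\lambda_+}\Big)^Tu(y)\le\epsilon u(y),$$
because $2r^2\sqrt d\le d^4$. By homogeneity, $v(y)\le\epsilon\|y\|$ for every $y\in\mathrm{col}(X_T)$. Thus $\|\Pi_L^\perp X_T\|\le\epsilon$, and (4) completes the proof. ∎

### A.3 Proof of Lemma 2 – Estimating the Unfair Subspace

By Fact 1, every block contains at least $p_{\min}b/2$ samples of each group, except with probability $2Te^{-p_{\min}b/8}\le\delta_0$. Condition on any label sequence with this property. The samples are then independent, and those in group $a$ have law $\mathcal D_a$.

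Apply Fact 2 to each of the $2T$ group averages of $xx^\top$, with $R=\mathcal M$, $s=\mathcal V$, $\gamma=\epsilon_1\Delta_\nu/24$ and $\beta=\delta_0/(2T)$. Condition (3) holds by (2). Apply Fact 3 to the two group means with $\beta=\delta_0/2$. Except with probability $2\delta_0$,
$$\max_t\|\widehat S_t-S\|\le\frac{\epsilon_1\Delta_\nu}{12},\qquad\|\widehat f-f\|\le3c\sigma\sqrt{\frac{\ell_1}{p_{\min}Tb}} .$$
The Gaussian start is independent of the data. Conditionally on such data, Lemma 1 therefore gives $\|\Pi_{W_T}-\Pi_{P_m}\|\le\epsilon_1$, except with probability $2\delta_0$. The total failure probability is at most $5\delta_0$. On the remaining event,
$$\|\widehat g-g\|=\big\|\Pi_{W_T}^\perp(\widehat f-f)+(\Pi_{P_m}-\Pi_{W_T})f\big\|\le\rho .$$

If $g=0$, then $\|\widehat g\|\le\rho=\theta$. So $\widehat U=W_T$ and $U=P_m$, and the error is at most $\epsilon_1\le\eta$.

If $g\ne0$, then $\chi=1$, and each of the two terms of $\rho$ is at most $\eta g_{\min}/4$. Since $\eta<1$, we have $\|\widehat g\|\ge g_{\min}-\rho>\rho\ge\theta$. Hence $\Pi_{\widehat U}=\Pi_{W_T}+\Pi_{\widehat g}$ and $\Pi_U=\Pi_{P_m}+\Pi_g$. By (4) with $r=1$, and since $\Pi_{\widehat g}^\perp\widehat g=0$,
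$$\|\Pi_{\widehat U}-\Pi_U\|\le\epsilon_1+\frac{\|\Pi_{\widehat g}^\perp(g-\widehat g)\|}{\|g\|}\le\epsilon_1+\frac\rho{g_{\min}}\le\eta .\qquad∎$$

### A.4 Proof of Lemma 3 – Estimating the Fair Components

Since $-H_0\preceq S\preceq H_1$, we have $\|S\|\le V$. Write
$$Y=xx^\top-\Sigma=(xx^\top-H_a)+(a-p)S .$$
The first summand has mean zero given $a$, so the cross terms in $\mathbb EY^2$ vanish. Thus $\|Y\|\le R:=\mathcal M+V$ and $\|\mathbb EY^2\|\le s:=\mathcal V+V^2$.

We have $R^2/s\le2\mathcal M^2/s+2$. Also $1\le s/(\epsilon_2\Delta_\kappa)^2$, because $\Delta_\kappa\le\|\Sigma\|\le V$. So (2) implies (3) with $n=\mathcal B$, $\gamma=\epsilon_2\Delta_\kappa/24$ and $\beta=\delta_0/\mathcal T$. Except with probability $\delta_0$, every block $\tau$ then satisfies
$$\big\|\Pi_{\widehat U}^\perp\widehat\Sigma_\tau\Pi_{\widehat U}^\perp-\Pi_U^\perp\Sigma\Pi_U^\perp\big\|\le\|\widehat\Sigma_\tau-\Sigma\|+2V\eta\le\frac{\epsilon_2\Delta_\kappa}{12}.$$
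Conditionally on such data, Lemma 1 gives $\|\Pi_{\widehat Q}-\Pi_{Q_k}\|\le\epsilon_2$, except with probability $2\delta_0$. The last update lies in the range of $\Pi_{\widehat U}^\perp$, so $\Pi_{\widehat U}\widehat Q=0$. ∎

### A.5 Proof of Theorem 1 – Fairness, Optimality and Sample Count

Stage 2 uses fresh samples and a fresh start. The conclusions of Lemmas 2 and 3 therefore hold together with probability at least $1-8\delta_0=1-\delta$. On this event,
$$\|\Pi_U\widehat Q\|=\|(\Pi_U-\Pi_{\widehat U})\widehat Q\|\le\eta\le\varepsilon_{\rm f}.$$
The matrix $\Sigma(\Pi_{Q_k}-\Pi_{\widehat Q})$ has rank at most $2k$ and norm at most $V\epsilon_2$, so
$$\operatorname{tr}(Q_k^\top\Sigma Q_k)-\operatorname{tr}(\widehat Q^\top\Sigma\widehat Q)=\operatorname{tr}\big(\Sigma(\Pi_{Q_k}-\Pi_{\widehat Q})\big)\le2kV\epsilon_2\le\varepsilon_{\rm o}.$$
This proves (1).

The stages use $N_1=Tb$ and $N_2=\mathcal T\mathcal B$ samples. The expressions defining $T,b,\mathcal T,\mathcal B$ are all at least $1$, so rounding up costs only a constant factor. Substituting $\epsilon_1^{-2}=16\alpha/\eta^2$ and $\epsilon_2^{-2}\le1+4k^2V^2/\varepsilon_{\rm o}^2$ into (2) gives the stated bounds. The memory bound was verified in Section 4. ∎

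## Appendix B. Proof of Proposition 1 – Failure of the Exact Zero Test

Let $p=1/2$, let $z$ be uniform on $[-\sqrt3,\sqrt3]^3$ and independent of $a$, and set
$$x=\big(\sqrt{a+1/2}\;z_1,\ \sqrt2\,z_2,\ z_3\big).$$
Then $f=g=0$, $S=e_1e_1^\top$, $\Sigma=\mathrm{diag}(1,2,1)$ and $\Pi_U^\perp\Sigma\Pi_U^\perp=\mathrm{diag}(0,2,1)$. The data are bounded and both gaps equal $1$, so the assumptions hold. The optimal explained variance is $2$. Since the data have a density, almost surely all iterates are defined and $\widehat f\ne0$.

When $\theta=0$, both branches of Stage 1 give $\widehat f\in\mathrm{col}(\widehat U)$. The output is therefore a unit vector $q$ orthogonal to $\widehat f$. Apply Bessel's inequality to $e_2$ and the orthonormal pair $q,\ \widehat f/\|\widehat f\|$. The loss in explained variance is
$$2-q^\top\Sigma q=1-q_2^2\ge\frac{\widehat f_2^{\,2}}{\|\widehat f\|^2}.$$
As $Tb\to\infty$, the central limit theorem shows that $\sqrt{Tb}\,\widehat f$ converges in distribution to $\mathcal N(0,4\Sigma)$. The right side therefore converges in distribution to
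$$\frac{2Z_2^2}{Z_1^2+2Z_2^2+Z_3^2},$$
where $Z_1,Z_2,Z_3$ are independent standard Gaussians. This ratio exceeds $1/2$ whenever $|Z_2|>\max\{|Z_1|,|Z_3|\}$, an event of probability $1/3$. The claim follows from the portmanteau theorem. ∎
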